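# The Exponential Price of Gibbs Posteriors in Maximin Bayesian Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

When nature may perturb a model within a Kullback–Leibler ball, maximin experimental design leads to a tempered posterior. We ask whether some generalized posterior plays the same role when nature may insert outliers. The answer is negative, and the loss is exponential. For every contamination level, there are experiments from which $v$ nats can be extracted robustly, while no Gibbs posterior secures more than $O(\log v)$ nats, whatever its loss, prior and learning rate. This remains true for losses that couple any fixed number of observations, including kernel Stein and maximum mean discrepancies. For additive losses, the failure occurs at almost every parameter value. We prove a matching converse for all finite experiments. At contamination level $\varepsilon$, the worst-case efficiency of the best Gibbs posterior decays as $\exp(-\Theta(\varepsilon\Lambda))$, where $\Lambda$ is the capacity of one observation.

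## 1 Introduction

Bayesian experimental design values an experiment by how much it is expected to improve the experimenter's beliefs (Lindley, 1956). This value depends on the design and on the rule that turns data into beliefs. Under a correct model, that rule is Bayes' theorem. Under a misspecified model it must be chosen, and a design is worth only as much as the chosen rule extracts from it.

The usual choice is a Gibbs posterior, which replaces the negative log-likelihood by a loss that is less sensitive to outliers (Bissiri et al., 2016). Recent methods for robust design are built on this choice (Overstall et al., 2023; Barlas et al., 2025). Abdulsamad et al. (2026) instead derive the update from a game between the experimenter and nature. For a Kullback–Leibler ambiguity set, they find that the criterion is Sibson's mutual information and that the update is a tempered posterior. In that game, the maximin principle thus selects a Gibbs posterior.

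A Kullback–Leibler ball, however, does not contain arbitrary outliers, which are a main reason for using robust losses. If the ambiguity set admits them, is there still a loss whose posterior comes close to the maximin value? A positive answer would reduce robust design to the search for that loss.

We show that in general there is no such loss, and we determine how much is lost. In the worst case, the best Gibbs posterior retains only the logarithm of the maximin information. To retain a constant fraction of $v$ nats, a loss must couple $v^{\Omega(1)}$ observations at once. The loss of efficiency is controlled by a property of the design, namely the amount of information that one observation can carry.

Section 2 sets up the game. Section 3 characterizes its value with and without a restriction on the update. Section 4 establishes the exponential gap, and Section 5 gives the converse and its consequences for design. Section 6 reviews related work and Section 7 concludes. All proofs are in the appendix.

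## 2 Background

An *experiment* consists of finite sets $\Theta$ and $\mathcal X$, a prior $p$ with full support, and distributions $P_\theta=p(\cdot\mid\theta,\xi)$ on $\mathcal X$. The design $\xi$ is suppressed in the notation. It is replicated $n$ times, giving data $x_{1:n}$ with empirical distribution $\hat P_n$.

We write $\mathrm{TV}$ for total variation distance and $Qf=\sum_xQ(x)f(x)$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Maximin Information Gain.** A forecast rule $\psi$ maps the data to a distribution on $\Theta$. Nature chooses a joint law $q(\theta,x_{1:n})$. As in Abdulsamad et al. (2026), the payoff is the gain in logarithmic score over the prior:

$$J(\psi,q)=\mathbb E_q\log\frac{\psi(\theta\mid x_{1:n})}{p(\theta)},\qquad U(q):=\sup_\psi J(\psi,q)=\mathbb D_{\rm KL}\big[q(\theta,x_{1:n})\,\|\,p(\theta)\,q(x_{1:n})\big].$$

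**Definition 1 (Outlier ambiguity set).** For $\varepsilon\in(0,1/8]$, the set $\mathcal Q_\varepsilon$ consists of all mixtures of laws $\delta_\theta\otimes Q^{\otimes n}$ with $\mathrm{TV}(Q,P_\theta)\le\varepsilon$. The maximin information gain is

$$V_n(\varepsilon)=\sup_\psi\,\inf_{q\in\mathcal Q_\varepsilon}J(\psi,q).$$

This set includes Huber's model $Q=(1-\varepsilon)P_\theta+\varepsilon O$, with an arbitrary outlier distribution $O$.

**Generalized Posteriors.** We classify updates by the number of observations that interact in the loss.

**Definition 2 (Posterior of order $k$).** A forecast rule has order $k$ if

$$\psi(\theta\mid x_{1:n})\propto p(\theta)\exp\{f_\theta(\hat P_n)\},$$

where each $f_\theta$ is a real polynomial of degree at most $k$. The best guaranteed gain of such a rule is

$$G_n^k(\varepsilon)=\sup_{\psi\text{ of order }k}\ \inf_{q\in\mathcal Q_\varepsilon}J(\psi,q).$$

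The polynomials may depend on the experiment, on $n$ and on $\varepsilon$, so they absorb any learning rate and any reweighting of the prior. Rules of order one are the *Gibbs posteriors*, with $f_\theta(\hat P_n)=\sum_is_\theta(x_i)$ for an arbitrary real loss $-s_\theta$. They include density power posteriors (Ghosh and Basu, 2016). Order two covers posteriors based on the maximum mean discrepancy (Chérief-Abdellatif and Alquier, 2020) and the kernel Stein discrepancy (Matsubara et al., 2022). Order $k$ covers every loss that is a U-statistic or V-statistic of degree $k$.

## 3 Maximin Design under Outliers

**The Unrestricted Value.** The criterion that replaces Sibson's information is the exponent of the heaviest total variation ball:

$$R(r)=-\log\max_Q\,p\{\theta:\mathrm{TV}(P_\theta,Q)\le r\}.$$

**Proposition 1 (Maximin value).** For every $n$, we have $V_n(\varepsilon)\le R(\varepsilon)$. Conversely, let $\gamma\in(0,1/4]$ and $0\le K\le R(\varepsilon+3\gamma)$. Then

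$$V_n(\varepsilon)\ge K-\log(1/\gamma)-2\qquad\text{for all }n\ge n_0:=\Big\lceil C\,\frac{K+1}{\gamma^2}\log^2\frac{K+2}{\gamma}\Big\rceil .$$

This bound is attained by a strictly positive forecast rule that makes one pass over the first $n_0$ observations.

The rule scores each observation with a loss that depends on the current belief. The required sample size does not involve $|\Theta|$ or $|\mathcal X|$.

**The Restricted Value.** A posterior of order $k$ cannot distinguish the parameter from another variable that has the same low-order correlations with the data.

**Definition 3 (Decoy).** A law $q'$ on $\Theta\times\mathcal X^n$ is a *$k$-decoy* for $q$ if it has the same marginal on $\mathcal X^n$, and $\mathbb E_{q'}f_\theta(\hat P_n)=\mathbb E_qf_\theta(\hat P_n)$ for all families of polynomials $f_\theta$ of degree at most $k$.

**Proposition 2 (Decoy representation).** If $q'$ is a $k$-decoy for $q$, then $J(\psi,q)\le U(q')$ for every $\psi$ of order $k$. Moreover,

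$$G_n^k(\varepsilon)=\min\{U(q'):q'\text{ is a }k\text{-decoy for some }q\in\mathcal Q_\varepsilon\}.$$

The decoy need not lie in $\mathcal Q_\varepsilon$. Restricting the update therefore has the same effect as enlarging the ambiguity set.

## 4 An Exponential Gap

Our main result shows that this enlargement can remove nearly all the information in an experiment. Let $\Lambda$ denote the *capacity* of the design, that is, the expected information gain of one observation maximized over all priors.

**Theorem 1 (Exponential gap).** Let $k\ge1$, $\varepsilon\in(0,1/8]$ and $v\ge k/\varepsilon$. There is an experiment with uniform prior and capacity $\Lambda\le C\varepsilon^{-1}\log v$ such that

$$V_n(1/8)\ge v\quad\text{for all }n\ge Cv\log^2v,$$

whereas

$$G_n^k(\varepsilon)\le C\,k^8\varepsilon^{-6}\log v\quad\text{for all }n.$$

For each $n$, a single law $q\in\mathcal Q_\varepsilon$ with $\theta$-marginal $p$ enforces the second bound against all posteriors of order $k$.

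The unrestricted rule faces contamination $1/8$, while the generalized posterior faces an arbitrarily small fixed $\varepsilon$. Nature does not need to know the loss or to perturb the prior.

**The Mechanism.** Each $P_\theta$ is a mixture of $L\approx3/\varepsilon$ components at different scales, which we call a ladder. Start from a parameter $\theta'$ and replace each component by a random piece of itself at the next finer scale. Then add a fresh component at the coarsest scale. The result is the ladder of a new parameter $\theta$, together with one extra component that serves as the outlier.

On average, refining a component does not change it. An additive loss therefore gives $\theta'$ and $\theta$ the same mean score, although the data reveal almost nothing about $\theta'$. For $k\ge2$, rare outliers cancel the remaining discrepancies in the higher moments.

**Typical Parameters.** The logarithmic score is unbounded below, so a small expected gain could be caused by rare catastrophes alone. For Gibbs posteriors we rule this out. Define the rank

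$$\mathrm{rk}(\theta)=\#\{\tau\in\Theta:\psi(\tau\mid x_{1:n})\ge\psi(\theta\mid x_{1:n})\}.$$

**Theorem 2 (Failure at typical parameters).** Let $\varepsilon\in(0,1/8]$ and $\delta\in(0,1)$. There is a constant $C_{\varepsilon,\delta}$ such that, for all large $v$, some experiment with uniform prior and $\log|\Theta|\le Cv$ has the following properties.

1. $V_n(1/8)\ge v$ for all $n\ge Cv\log^2v$.
2. For every $n$ and every Gibbs posterior, there are points $x(\theta)\in\mathcal X$ such that, when $\theta\sim p$ and the data are i.i.d. from $(1-\varepsilon)P_\theta+\varepsilon\delta_{x(\theta)}$,
$$\mathbb P\big(\mathrm{rk}(\theta)\ge|\Theta|\,v^{-C_{\varepsilon,\delta}}\big)\ge1-\delta.$$

On this event the realized gain is at most $C_{\varepsilon,\delta}\log v$. A single repeated outlier makes a $1/\mathrm{polylog}|\Theta|$ fraction of *all* parameters fit the data at least as well as the true one.

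## 5 The Efficiency of a Design

No experiment has a gap larger than exponential, and a large gap requires a design of high capacity.

**Theorem 3 (Converse).** Consider any experiment. Let $\varepsilon\le1/200$ and $n\ge\varepsilon^{-2}\log|\Theta|$, and write $G=G_n^1(\varepsilon)$. Then

$$R(1/8)\le2+C\,G\,\exp\{C\varepsilon\min(G,\Lambda)\}.$$

Combining the two directions determines the worst-case rates. Write $G^k_\infty=\liminf_nG^k_n$.

**Corollary 1 (Worst-case rates).** Fix $\varepsilon\le1/200$.

1. For fixed $k$, the infimum of $G^k_\infty(\varepsilon)$ over experiments with $R(1/8)\ge v$ is of order $\log v$ as $v\to\infty$.
2. The least order $k$ for which $G^k_\infty(\varepsilon)\ge v/2$ in all these experiments lies between $v^{1/8-o(1)}$ and $v^{1+o(1)}$.
3. Over experiments with $\Lambda\le\Lambda_0$ and $R(1/8)\ge4$, the infimum of $G^k_\infty(\varepsilon)/R(1/8)$ is at least $c\,e^{-C\varepsilon\Lambda_0}$. It is at most $e^{-c\varepsilon\Lambda_0}$ whenever $\varepsilon\Lambda_0\ge C\log(k/\varepsilon)$.

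For designs whose observations carry $O(1/\varepsilon)$ nats each, some Gibbs posterior thus secures a constant fraction of $R(1/8)$. For more informative designs, the worst-case fraction decays exponentially.

**Remark 1 (Ranking of designs).** Add to the experiment of Theorem 1 a second design, which reports without noise which of $\lfloor e^{\sqrt v}\rfloor$ nearly equal cells contains $\theta$. As $n\to\infty$, its maximin value is $\sqrt v+O(1)$, and the Gibbs posterior with the zero–one loss attains this value. The maximin criterion prefers the first design, with at least $v$ nats against $\sqrt v$. An experimenter committed to a posterior of fixed order must prefer the second, with $\sqrt v$ nats against $O(\log v)$.

## 6 Related Work

The closest work is that of Abdulsamad et al. (2026), from which we take the game and the payoff. Overstall et al. (2023) and Barlas et al. (2025) choose designs for a given Gibbs posterior. Our bounds concern the information that such a posterior actually delivers, for any loss fixed before the data are seen. Kerrigan et al. (2026) argue that the decision rule should be fixed before nature moves, as it is in Definition 1.

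For two hypotheses, an additive statistic is maximin under contamination (Huber, 1965). Classical negative results concern particular procedures, such as affine equivariant M-estimators (Maronna, 1976) or maximum likelihood and least-squares density estimates (Devroye and Lugosi, 2001). They bound breakdown points or estimation errors. Such bounds do not control the information gain, since an estimator already fails when one competitor beats the truth.

Universally robust procedures are built from tests (Yatracos, 1985; Chen et al., 2016; Baraud and Birgé, 2020; Khribch and Alquier, 2026). Theorem 1 shows that no loss of bounded order can replace them. Proposition 1 belongs to this tradition. It combines tests chosen by the minimax theorem, as in Bousquet et al. (2019), with the cumulative sums of Page (1954).

Proposition 2 is an instance of the duality behind maximum entropy games (Grünwald and Dawid, 2004), the minimum information principle (Globerson and Tishby, 2004) and mismatched decoding (Scarlett et al., 2020). Additive decoders are known to lose rate on non-convex compound channels (Abbe and Zheng, 2010). In our setting, each parameter has a convex neighborhood of arbitrarily small radius.

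The proofs borrow several techniques: moment matching by polynomial duality (as in Wu and Yang, 2016), comparison of up and down walks (Dikstein et al., 2018), pruning of expanders (Upfal, 1994), and soft covering (Han and Verdú, 1993).

## 7 Discussion

The maximin justification of generalized posteriors does not extend from Kullback–Leibler ambiguity to outliers. In the worst case, a loss of bounded order retains only the logarithm of the available information. The information can still be recovered in one pass if the loss adapts to the current belief.

The results have limitations. The hard experiments are constructed for the purpose, and we do not claim a comparable gap in standard parametric models. Theorem 2 is proved for order one, so for higher orders the gap is established in expectation only. Theorem 3 compares Gibbs posteriors at radius $\varepsilon$ with the maximin criterion at radius $1/8$, which is the comparison made in Theorem 1, and its constants are large. The exact exponent in part 2 of Corollary 1 remains open.

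## References

- Abbe, E. and Zheng, L. (2010). Linear universal decoding for compound channels. *IEEE Trans. Inf. Theory* 56.
- Abdulsamad, H., Iqbal, S., Naesseth, C. A., Matsubara, T. and Corenflos, A. (2026). Maximin robust Bayesian experimental design. arXiv:2603.14094.
- Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.* 48.
- Barlas, Y. Z., Sloman, S. J. and Kaski, S. (2025). Robust experimental design via generalised Bayesian inference. arXiv:2511.07671.
- Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78.
- Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.
- Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.* 10.
- Chérief-Abdellatif, B.-E. and Alquier, P. (2020). MMD-Bayes: Robust Bayesian estimation via maximum mean discrepancy. *AABI*.
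- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Dikstein, Y., Dinur, I., Filmus, Y. and Harsha, P. (2018). Boolean function analysis on high-dimensional expanders. *RANDOM*.
- Ghosh, A. and Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Ann. Inst. Statist. Math.* 68.
- Globerson, A. and Tishby, N. (2004). The minimum information principle for discriminative learning. *UAI*.
- Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- Kerrigan, G., Huang, Z. and Rainforth, T. (2026). Robust experimental design should target actions, not uncertainty. arXiv:2612.11038.
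- Khribch, E. M. and Alquier, P. (2026). Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325.
- Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.* 27.
- Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4.
- Matsubara, T., Knoblauch, J., Briol, F.-X. and Oates, C. J. (2022). Robust generalised Bayesian inference for intractable likelihoods. *J. R. Stat. Soc. B* 84.
- Overstall, A. M., Holloway-Brown, J. and McGree, J. M. (2023). Gibbs optimal design of experiments. Preprint.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Scarlett, J., Guillén i Fàbregas, A., Somekh-Baruch, A. and Martinez, A. (2020). Information-theoretic foundations of mismatched decoding. arXiv:2003.11694.
- Upfal, E. (1994). Tolerating a linear number of faults in networks of bounded degree. *Inform. and Comput.* 115.
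- Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A Organization of the Appendix

- Appendices B.1 and B.2 prove the two propositions.
- Appendix B.3 constructs the ladder experiment and proves Theorem 1.
- Appendix B.4 proves Theorem 2 for the ladder experiment.
- Appendices B.5 and B.6 prove the converse and the corollary.

Throughout, $[Y,Z]$ denotes the joint law of $Y$ and $Z$, and $\tau,\tau'$ denote fixed parameter values.

## B Proofs

### B.1 Proof of Proposition 1

For the upper bound, let $Q$ attain the maximum in $R(\varepsilon)$. Nature draws $\theta$ from $p$ conditioned on the ball around $Q$, and independently draws the data from $Q$. This law lies in $\mathcal Q_\varepsilon$ and has $U(q)=R(\varepsilon)$.

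For the lower bound, set $h=\log(n_0(K+1))/(8\gamma)$. We maintain a set $A$ of surviving parameters and counters $a_\theta$, starting from $A=\Theta$ and $a_\theta=0$. The procedure stops as soon as $p(A)\le e^{-K}/\gamma$.

Before it stops, $\nu=p(\cdot\mid A)$ gives mass less than $\gamma$ to every ball of radius $\varepsilon+3\gamma$. Hence, for every $Q$,

$$\mathbb E_\nu\mathrm{TV}(P_\theta,Q)\ge(1-\gamma)(\varepsilon+3\gamma)\ge\varepsilon+2\gamma .$$

By the minimax theorem, there are functions $g_\theta:\mathcal X\to[0,1]$ with

$$\mathbb E_\nu[P_\theta g_\theta-g_\theta(x)]\ge\varepsilon+2\gamma\qquad\text{for all }x.$$

On observing $x$, we update

$$a_\theta\leftarrow\max\{0,\ a_\theta+P_\theta g_\theta-g_\theta(x)-\varepsilon-\gamma\}$$

and remove from $A$ every $\theta$ with $a_\theta>h$.

**Termination.** Let $\Phi=\sum_{\theta\in A}p(\theta)(h+2-a_\theta)$, so that $p(A)\le\Phi\le(h+2)p(A)$. The update lowers $\Phi$ by at least $\gamma p(A)$. Removal lowers it further, because counters never exceed $h+1$. Each step therefore multiplies $\Phi$ by at most $1-\gamma/(h+2)$. The procedure stops within $\lceil(h+2)(K+\log(h+2))/\gamma\rceil$ steps, which is at most $n_0$ when $C$ is large.

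**Validity.** For the true parameter, the increments $P_\theta g_\theta-g_\theta(x)-\varepsilon-\gamma$ have conditional mean at most $-\gamma$ and lie in an interval of length one. By Hoeffding's lemma, the exponential of $8\gamma$ times their partial sums is a supermartingale. The maximal inequality and a union bound over starting times show that the truth is removed with probability at most $n_0e^{-8\gamma h}=1/(K+1)$.

We report $\frac12p+\frac12p(\cdot\mid A)$, or $p$ if $A$ is empty. The expected gain is at least

$$\Big(1-\frac1{K+1}\Big)\big(K-\log(1/\gamma)\big)_+-\log2\ \ge\ K-\log(1/\gamma)-2.\qquad\square$$

### B.2 Proof of Proposition 2

Apply the Gibbs variational formula

$$-\log\mathbb E_pe^{f}=\min_\nu\{\mathbb D_{\rm KL}[\nu\,\|\,p]-\mathbb E_\nu f\}$$

for each value of the data. For the posterior $\psi_f$ defined by $f$, this gives

$$J(\psi_f,q)=\min_{q'}\big\{U(q')+\mathbb E_qf_\theta(\hat P_n)-\mathbb E_{q'}f_\theta(\hat P_n)\big\},$$

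where $q'$ ranges over laws with the same data marginal as $q$. The first claim follows.

The admissible pairs $(q,q')$ with $q\in\mathcal Q_\varepsilon$ form a compact convex set. The expression in braces is continuous and convex in $(q,q')$ and linear in $f$. By Sion's minimax theorem, we may exchange the supremum over $f$ with the minimum over pairs. The supremum equals $U(q')$ if $q'$ is a $k$-decoy for $q$, and is infinite otherwise. $\square$

### B.3 Proof of Theorem 1

**The ladder experiment.** Set

$$L=\lceil3/\varepsilon\rceil,\qquad m=2L+2,\qquad\kappa=Lm(m+1).$$

Let $b$ be a power of two with $b^2\ge15L$, and let $\mathbb F$ be the field with $b$ elements. Put $\mathcal X=\mathbb F^m$, with uniform distribution $u$. A *$d$-flat* is an affine subspace of dimension $d$.

Let $\mathcal C$ be a maximal family of subsets of $\mathbb F$ of size $b/2$ such that $|S\cap g(\tilde S)|\le0.3\,b$ for all distinct $S,\tilde S\in\mathcal C$ and all invertible affine maps $g$. Fix $S$ and $g$. By Hoeffding's inequality for sampling without replacement, a uniform subset $\tilde S$ of size $b/2$ violates this condition with probability at most $e^{-b/100}$. Maximality therefore gives

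$$|\mathcal C|\ge b^{-2}e^{b/100}.$$

A *frame of level $j$* is a pair $t=(B,\ell)$, where $B$ is a $(2j+1)$-flat and $\ell:B\to\mathbb F$ is a nonconstant affine function. Let $u_{t,S}$ be the uniform distribution on $\ell^{-1}(S)$. A parameter is a tuple $\theta=(S,t_1,\dots,t_L)$, with $S\in\mathcal C$ and $t_j$ of level $j$. The prior is uniform, and

$$P_\theta=\frac1L\sum_{j=1}^Lu_{t_j,S}.$$

A frame is determined by at most $m$ points and the values of $\ell$ at them, so there are at most $b^\kappa$ tuples of frames.

**The coupling.** Draw $\theta'=(S',t'_1,\dots,t'_L)\sim p$. Then make the following choices, each with fresh randomness.

- For $j<L$, let $H_j$ be the level set of $\ell'_{j+1}$ at a uniform element of $S'$. Let $H_L=\mathcal X$. Each $H_j$ is a $(2j+2)$-flat.
- Let $t_j$ be a uniform frame of level $j$ inside $H_j$, and let $S$ be uniform on $\mathcal C$. This defines $\theta$.
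- Draw $z\sim u_{t'_1,S'}$ and $X\sim P_\theta$.

Write $\bar P_\tau$ and $Z_\tau$ for the laws of $X$ and $z$ given $\theta'=\tau$.

**Lemma 1 (Ladder properties).**

- (a) Parameters with different sets $S$ have likelihoods at total variation distance at least $1/3$.
- (b) We have $\theta\sim p$, and $z$ is uniform and independent of $\theta$. Moreover, $\mathbb P(\theta'=\tau'\mid\theta=\tau)\le b^\kappa p(\tau')$.
- (c) For every $\tau$, we have $LP_\tau+u=L\bar P_\tau+Z_\tau$.
- (d) In the stationary Markov chain whose consecutive states have law $[\theta,\theta']$, states $L$ steps apart are independent.

*Proof.* (a) Define the overlap of two distributions as the sum of their pointwise minima. Components of different levels have overlap at most $b^{-2}$. Now take components $u_{t,S}$ and $u_{\tilde t,\tilde S}$ of the same level, with $S\ne\tilde S$. If their flats differ, the overlap is at most $2/b$. If the flats agree and the linear parts of $\ell,\tilde\ell$ are independent, it is $1/2$. Otherwise $\ell=g\circ\tilde\ell$ for an invertible affine $g$, and it is at most $0.6$. The two mixtures therefore have overlap at most $0.6+Lb^{-2}\le2/3$.

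(b) By affine invariance, given $S'$ the variables $z,t_1,\dots,t_L,S$ are independent and uniform. This gives the first two claims and shows that $S'$ is independent of $\theta$. Hence $\mathbb P(\theta'=\tau'\mid\theta=\tau)\le1/|\mathcal C|\le b^\kappa p(\tau')$.

(c) By translation invariance, the average of $u_{t,S}$ over the frames inside a flat $H$ is uniform on $H$. Thus $\mathbb E[u_{t_j,S}\mid\theta']$ equals $u_{t'_{j+1},S'}$ for $j<L$, and equals $u$ for $j=L$. Summing over $j$ and adding $Z_{\theta'}=u_{t_1',S'}$ gives the identity.

(d) Run the chain in the direction $\theta'\to\theta$. By induction, after $i\ge1$ steps the set $S$ and the top $i$ frames are jointly independent of the initial state. $\square$

For a random measure $M$ on $\mathcal X$ coupled with $(\theta,\theta')$, define the discrepancy

$$\Delta_j(M)=\big(\mathbb E[M^{\otimes j};\theta=\tau]-\mathbb E[M^{\otimes j};\theta'=\tau]\big)_{\tau\in\Theta}.$$

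Let $Q=(LP_\theta+\delta_z)/(L+1)$. Parts (b) and (c) give $\Delta_1(Q)=0$. The next lemma cancels the higher discrepancies.

**Lemma 2 (Moment repair).** Let $W\ge2k^2$. There are a nonnegative random measure $M$ and an indicator $\iota$ with $\mathbb P(\iota=1)\le8Lk^4/W^2$ such that:

- $\Delta_j(M)=0$ for $1\le j\le k$;
- if $\iota=0$, then $M=Q$;
- if $\iota=1$, then $M=W\sum_{i=1}^ka_i\delta_{Y_i}$ for some $a\in[0,1]^k$ and $Y\in\mathcal X^k$;
- $(\iota,a)$ is independent of $(\theta,\theta')$, where $a=0$ if $\iota=0$.

*Proof.* We first cancel the discrepancies with signed weights, and then remove the signs.

Markov's inequality for polynomials states that $|f'(0)|\le2k^2\max_{[0,1]}|f|$ when $\deg f\le k$. By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[0,1]$ of total variation norm at most $2k^2$ with $\int f\,d\sigma=f'(0)$ for all such $f$. Define a signed measure on $[0,1]^k$ by

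$$\beta=-\sum_{l=2}^k\frac{\sigma^{\otimes l}\otimes\delta_0^{\otimes(k-l)}}{l!\,W^l}.$$

Its norm is at most $(2k^2/W)^2$.

Given $(\theta,\theta',z)$, let $Y_1,\dots,Y_k$ be i.i.d. from $Q$, and write $M_a=W\sum_ia_i\delta_{Y_i}$. Integration against $\sigma^{\otimes l}\otimes\delta_0^{\otimes(k-l)}$ extracts the coefficient of $a_1\cdots a_l$. In $M_a^{\otimes j}$ this coefficient vanishes unless $j=l$, in which case its conditional mean is $l!\,W^lQ^{\otimes l}$. Hence

$$\int\Delta_j(M_a)\,d\beta(a)=-\mathbf 1\{j\ge2\}\,\Delta_j(Q),\qquad1\le j\le k.\tag{1}$$

Let $\Pi_+$ be the law of $(\theta,\theta',Y)$. Extend $(\theta_0,\theta_1)=(\theta,\theta')$ to the stationary chain $\theta_{-L},\dots,\theta_{L+1}$ using fresh randomness. By Lemma 1(d), each endpoint is independent of $Y$, so

$$\sum_{i=-L}^{L}\big([\theta_i,Y]-[\theta_{i+1},Y]\big)=0.$$

Let $\Pi_-$ be the law of $(\theta_i,\theta_{i+1},Y)$ for $i$ uniform on $\{-L,\dots,L\}\setminus\{0\}$. Its first two coordinates have law $[\theta,\theta']$. By the last display, the discrepancy of any function of $Y$ under $\Pi_-$ is $-1/(2L)$ times its discrepancy under $\Pi_+$.

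Write $\beta=\beta_+-\beta_-$, and form the normalized mixture of three cases:

- with weight $1$, set $\iota=0$ and $M=Q$;
- with weight $\beta_+(da)$, set $\iota=1$, draw from $\Pi_+$ and set $M=M_a$;
- with weight $2L\beta_-(da)$, set $\iota=1$, draw from $\Pi_-$ and set $M=M_a$.

The pair $(\theta,\theta')$ has the same law in all cases, which gives the independence claim. All discrepancies vanish by (1) and $\Delta_1(Q)=0$. Finally, $\mathbb P(\iota=1)\le2L\|\beta\|\le8Lk^4/W^2$. $\square$

**The final experiment.** The measure $M$ may have large mass, so we dilute it over many copies. Set

$$N=\lceil72Lk^8/\varepsilon^2\rceil,\qquad W=\varepsilon N/(3k^2).$$

Then $W\ge2k^2$, and $\pi:=\mathbb P(\iota=1)$ satisfies $N\pi\le1$. The experiment has a uniform parameter $\boldsymbol\theta=(\theta^1,\dots,\theta^N)$ and likelihood

$$P_{\boldsymbol\theta}=\frac1N\sum_{i=1}^N\delta_i\otimes P_{\theta^i}\qquad\text{on }\{1,\dots,N\}\times\mathcal X.$$

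Take $b$ to be the least power of two above $Cv$. The index $i$ carries no information, so $\Lambda\le m\log b\le C\varepsilon^{-1}\log v$.

By Lemma 1(a), two parameters in a common ball of radius $0.155$ share the set $S$ in at least one copy. Hence

$$R(0.155)\ge\log(|\mathcal C|/N)\ge v+7,$$

where we used $v\ge k/\varepsilon$ and took $C$ large. Proposition 1 with $\gamma=1/100$ and $K=v+7$ gives the claimed bound on $V_n(1/8)$.

**Nature's strategy.** We need $k$-wise independent Bernoulli$(\pi)$ indicators $\iota_1,\dots,\iota_N$ of which at most $k$ equal one. Choose their support as a uniform subset of random size $J\in\{0,\dots,k\}$, where

$$\mathbb P(J=i)=\binom Ni\pi^i\sum_{l=0}^{k-i}(-1)^l\binom{N-i}{l}\pi^l.$$

These numbers are nonnegative, because $N\pi\le1$ makes the terms of the sum nonincreasing in absolute value. Binomial inversion gives $\mathbb E\binom Jj=\binom Nj\pi^j$ for $0\le j\le k$, which is the required independence.

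Independently of the indicators, draw $N$ independent pairs $(\theta^i,\theta'^i)$. Then draw the $M_i$ independently from the conditional law in Lemma 2 given $(\theta^i,\theta'^i,\iota_i)$. The measure

$$\frac{1-\varepsilon/3}N\sum_i\delta_i\otimes M_i$$

has mass at most $(1-\varepsilon/3)(1+k^2W/N)\le1$. Place the missing mass on a fixed outcome and call the result $Q^\star$. Its overlap with $P_{\boldsymbol\theta}$ is at least

$$(1-\varepsilon/3)(1-k/N)\frac{L}{L+1}\ge1-\varepsilon.$$

Draw $x_{1:n}$ i.i.d. from $Q^\star$. Then $q=[\boldsymbol\theta,x_{1:n}]$ lies in $\mathcal Q_\varepsilon$.

We claim that $q'=[\boldsymbol\theta',x_{1:n}]$ is a $k$-decoy for $q$. The measure $Q^\star$ is affine in $(M_1,\dots,M_N)$. So for $\deg f\le k$, the conditional mean of $f(\hat P_n)$ is a polynomial of degree at most $k$ in the $M_i$. Each of its monomials involves at most $k$ copies. The triples $(\theta^i,\theta'^i,M_i)$ of these copies are independent of each other and of the remaining pairs. The expectation of the monomial on the event $\{\boldsymbol\theta=\boldsymbol\tau\}$ therefore factorizes over copies. By Lemma 2, it equals the expectation on $\{\boldsymbol\theta'=\boldsymbol\tau\}$, which proves the claim.

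Finally, $Q^\star$ is determined by $\boldsymbol\theta$, the variables $(\iota,a)$ of all copies, and at most $N+k^2$ points of $\mathcal X$. The variables $(\iota,a)$ are independent of $(\boldsymbol\theta,\boldsymbol\theta')$, and Lemma 1(b) gives $I(\theta;\theta')\le\kappa\log b$. Since $\boldsymbol\theta'$ follows the prior,

$$U(q')=I(\boldsymbol\theta';x_{1:n})\le I(\boldsymbol\theta';Q^\star)\le N\kappa\log b+(N+k^2)\,m\log b\le Ck^8\varepsilon^{-6}\log v.$$

Proposition 2 completes the proof. $\square$

### B.4 Proof of Theorem 2

We use one copy of the ladder experiment, with $b$ the least power of two above $Cv$. The bounds on $V_n$ and $\log|\Theta|$ follow as in Appendix B.3. For the second claim, we show that Lemma 1(c) remains approximately true inside every dense set of parameters.

Let $\rho(Y;Z)$ denote maximal correlation. Its square is the norm, on mean-zero functions, of the chain $Y\to Z\to Y$, and also of the chain $Z\to Y\to Z$. It obeys data processing. For independent pairs $(Y_i,Z_i)$, we have $\rho((Y_i)_i;(Z_i)_i)=\max_i\rho(Y_i;Z_i)$ (Witsenhausen, 1975).

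**Lemma 3 (Expansion).** Both $\rho(\theta;(\theta',X))$ and $\rho(\theta';(\theta,z))$ are at most $\lambda:=\sqrt{(2m+3)/b}$.

*Proof.* We use two elementary facts. First, two symmetric stochastic matrices whose corresponding rows are within total variation $\zeta$ differ by at most $2\zeta$ in operator norm. Second, if $Z$ is independent of $S$, then $\rho((S,Y);Z)\le\max_s\rho(Y;Z\mid S=s)$. The latter holds because a centered function of $Z$ stays centered given $S$.

*Flats.* Let $\rho_d$ be the maximal correlation of a uniform incident pair consisting of a $d$-flat and a $(d+1)$-flat. The chain from a point to a line to a point stays put with probability $1/b$ and otherwise moves uniformly. Hence $\rho_0^2\le1/b$.

For $1\le d<m$, compare the two chains on $d$-flats that pass through a $(d-1)$-flat and through a $(d+1)$-flat. With probability at least $1-1/b$, each moves from $B$ to a uniform $d$-flat that meets $B$ in a $(d-1)$-flat. Hence $\rho_d^2\le\rho_{d-1}^2+2/b$, and so $\rho_d^2\le(2m-1)/b$.

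*One frame.* Fix $S$. Consider a frame $t=(B,\ell)$ of level $j$, the flat $H=H_j$, and a point $X_j\sim u_{t,S}$. The chain $t\to H\to\tilde t$ has norm at most $\rho_{2j+1}^2$ on mean-zero functions. Given $H$, the chain $t\to(H,X_j)\to\tilde t$ reweights its transitions by the factor

$$|H|\,|T\cap\tilde T|\,/\,|T|^2,$$

where $T$ and $\tilde T$ are the supports of $u_{t,S}$ and $u_{\tilde t,S}$.

Extend $\ell$ affinely to $H$ and write $T=\{g=0,\ \ell\in S\}$ with $g$ affine on $H$. Do the same for $\tilde T$. If the linear parts of $g,\ell,\tilde g,\tilde\ell$ are independent, then $|T\cap\tilde T|=|H|/(2b)^2$ and the factor equals one. Since $\dim H\ge4$, independence fails for a uniform $\tilde t$ with probability at most $2/b$. Therefore $\rho(t;(H,X_j))^2\le(2m-1)/b+4/b=\lambda^2$.

*First bound.* Draw a point $X_j$ for every level. Given $S$, the pairs $(t_j,(H_j,X_j))$ are independent, and the law of $(H_j,X_j)_j$ does not depend on $S$. Moreover, $(\theta',X)$ can be generated from $(H_j,X_j)_j$ without further access to $\theta$. Tensorization and data processing give the first bound.

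*Second bound.* Given $S'$, the pairs $(t'_1,z)$ and $(t'_{j+1},t_j)$ for $j<L$ are independent. The variable $(\theta,z)$ is independent of $S'$, and $(S,t_L)$ is independent noise. Conditionally on $S'$, data processing gives $\rho(t'_{j+1};t_j)\le\rho_{2j+1}$. The chain $z\to t'_1\to z$ stays put with probability $2/b^3$ and otherwise moves uniformly, so $\rho(t_1';z)^2\le2/b^3$. $\square$

We prove the theorem with $2\delta$ in place of $\delta$. Set

$$r=3\kappa+2,\qquad\eta=\frac{\varepsilon}{1000\,r},\qquad n_1=\Big\lceil\frac2{\delta\eta^2}\Big\rceil,\qquad M=b^{\kappa+mn_1+1}.$$

All $o(1)$ terms refer to $b\to\infty$ with $\varepsilon$ and $\delta$ fixed, uniformly in $n$ and in the loss. Say that the posterior *succeeds* if $\mathrm{rk}(\theta)<|\Theta|/M$.

For each data set, fewer than $|\Theta|/M$ parameters have such a rank. If $n<n_1$, the success probability is therefore at most $|\mathcal X|^n/M=o(1)$. We assume from now on that $n\ge n_1$.

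Write $Q_{\tau,x}=(1-\varepsilon)P_\tau+\varepsilon\delta_x$. Let $A$ be the set of $\tau$ at which the posterior succeeds with probability at least $\delta$ under $Q_{\tau,x}$ for every $x$. It suffices to show that $p(A)<\delta$. Suppose instead that $a:=p(A)\ge\delta$.

**Step 1: weak pairs are rare.** Define

$$d(\tau,\tau')=\|s_\tau-s_{\tau'}\|_\infty,\qquad D(\tau,\tau')=\max_x\big(s_{\tau'}(x)-s_\tau(x)\big)_+.$$

Call $(\tau,\tau')$ *weak at $x$* if $Q_{\tau,x}(s_\tau-s_{\tau'})<-\eta\,d(\tau,\tau')$, and *weak* if it is weak at some $x$.

Let $(\tau,\tau')$ be weak at $x$. By Chebyshev's inequality, under $Q_{\tau,x}$ the parameter $\tau'$ scores at least as high as $\tau$ with probability at least $1-\delta/2$. If $\tau\in A$, this happens together with success with probability at least $\delta/2$. Summing over $\tau'$ shows that at most $2|\Theta|/(\delta M)$ values of $\tau'$ make the pair weak at $x$. By Lemma 1(b),

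$$\mathbb P\big((\theta,\theta')\text{ weak}\mid\theta=\tau\big)\le\frac{2b^{m+\kappa}}{\delta M}=o(1)\qquad(\tau\in A).\tag{2}$$

**Step 2: a regular core.** By Lemma 3, both $\mathbb E|\mathbb P(\theta\in A\mid\theta',X)-a|$ and $\mathbb E|\mathbb P(\theta'\in A\mid\theta,z)-a|$ are at most $\lambda$. By (2) and Markov's inequality, there is a set $E_0\subseteq A$ with $p(E_0)=o(1)$ such that all $\tau\in A\setminus E_0$ satisfy

$$\|\mathbb P(\theta\in A,X\in\cdot\mid\theta'=\tau)-a\bar P_\tau\|_1\le\eta a,\qquad\|\mathbb P(\theta'\in A,z\in\cdot\mid\theta=\tau)-au\|_1\le\eta a,\tag{3}$$

$$\mathbb P\big(\theta\in A,\ (\theta,\theta')\text{ weak}\mid\theta'=\tau\big)\le\eta a.\tag{4}$$

Starting from $E=E_0$, repeatedly add to $E$ any $\tau\in A\setminus E$ with

$$\mathbb P(\theta\in E\mid\theta'=\tau)+\mathbb P(\theta'\in E\mid\theta=\tau)>\eta a.$$

Throughout this process, Lemma 3 gives

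$$\eta a\,p(E\setminus E_0)\le\mathbb P(\theta,\theta'\in E)\le p(E)^2+\lambda p(E).$$

If $|E|$ reached $2|E_0|>0$, we would obtain $\eta a/2\le2p(E_0)+\lambda=o(1)$, which is false. So the process ends with $p(E)=o(1)$.

Let $A^\circ=A\setminus E$. For $\tau\in A^\circ$, the bounds (3) hold with $A^\circ$ in place of $A$, the same number $a$, and $2\eta$ in place of $\eta$. Define

$$\mathbb E^\circ[\,\cdot\,]=a^{-2}\,\mathbb E[\,\cdot\,;\ \theta,\theta'\in A^\circ].$$

**Step 3: local differences control global ones.** On $A^\circ\times A^\circ$, let

$$F(\tau,\tau')=a^{-1}\mathbb P(\theta'=\tau'\mid\theta=\tau).$$

Its row and column sums lie in $[1-2\eta,1+2\eta]$, and $\mathbb E^\circ D=|A|^{-1}\sum_{\tau,\tau'}F(\tau,\tau')D(\tau,\tau')$. For large $b$, the matrix $F$ is within $\lambda/a\le b^{-1/3}$, in operator norm, of the matrix with constant entries $1/|A|$.

Fix $\tau$ and put $\varphi_i=|A|F^i(\tau,\cdot)$. Use the norm $\|\varphi\|^2=|A|^{-1}\sum_{A^\circ}\varphi^2$. Lemma 1(b) gives $\|\varphi_1\|\le b^\kappa$. For $i<r$, the function $\varphi_{i+1}$ is within $b^{-1/3}\|\varphi_i\|$ of a constant in $[0.95,1.05]$. By induction, $\|\varphi_i\|\le3+b^{\kappa-(i-1)/3}$. Hence $\varphi_r$ is within $o(1)$ of such a constant.

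The same holds for the columns of $F^r$. Taking inner products gives $|A|F^{2r}(\tau,\tau')\ge1/2$ for all $\tau,\tau'\in A^\circ$. The function $D$ satisfies the directed triangle inequality, so summing along paths of length $2r$ yields

$$|A|^{-2}\sum_{\tau,\tau'\in A^\circ}D(\tau,\tau')\le2|A|^{-1}\sum_{\tau,\tau'\in A^\circ}F^{2r}(\tau,\tau')D(\tau,\tau')\le8r\,\mathbb E^\circ D.$$

Since $d(\tau,\tau')\le D(\tau,\tau')+D(\tau',\tau)$ and $|A^\circ|\ge|A|/2$, there is $\tau_0\in A^\circ$ with

$$\bar w:=|A|^{-1}\sum_{\tau\in A^\circ}d(\tau,\tau_0)\le32r\,\mathbb E^\circ D.\tag{5}$$

Subtracting $s_{\tau_0}$ from every $s_\tau$ does not change the posterior, so we assume $s_{\tau_0}=0$.

**Step 4: the margin is too small.** Let $\mu(\tau,\tau')=P_\tau(s_\tau-s_{\tau'})$. Consider the four quantities

$$\mathbb E^\circ s_\theta(X),\qquad\mathbb E^\circ s_{\theta'}(X),\qquad\mathbb E^\circ s_{\theta'}(z),\qquad\mathbb E^\circ s_\theta(z).$$

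By Step 2, each is within $2\eta\bar w$ of $|A|^{-1}\sum_{\tau\in A^\circ}\nu_\tau s_\tau$, where $\nu_\tau$ is $P_\tau$, $\bar P_\tau$, $Z_\tau$ and $u$ respectively. For the first and third, we use that $X$ is independent of $\theta'$ given $\theta$, and that $z$ is independent of $\theta$ given $\theta'$. Lemma 1(c) now gives

$$\mathbb E^\circ\mu\le L^{-1}\,\mathbb E^\circ[s_{\theta'}(z)-s_\theta(z)]+8\eta\bar w\le\tfrac\varepsilon3\,\mathbb E^\circ D+8\eta\bar w.$$

A pair that is not weak satisfies $\mu\ge\varepsilon D-2\eta d$. This is clear if $D=0$, and otherwise follows by taking the point $x$ that attains $D$. Every pair satisfies $\mu\ge\varepsilon D-2d$.

We have $d(\tau,\tau')\le\|s_\tau\|_\infty+\|s_{\tau'}\|_\infty$. Hence $\mathbb E^\circ d\le3\bar w$, and (2) and (4) give $\mathbb E^\circ[d\,\mathbf 1_{\rm weak}]\le2\eta\bar w$. Therefore

$$\mathbb E^\circ\mu\ge\varepsilon\,\mathbb E^\circ D-10\eta\bar w.$$

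Combining the two bounds with (5), we obtain

$$\tfrac23\varepsilon\,\mathbb E^\circ D\le18\eta\bar w\le0.576\,\varepsilon\,\mathbb E^\circ D.$$

Thus $\mathbb E^\circ D=0$ and $\bar w=0$, so all parameters in $A^\circ$ have the same loss. Their rank is then always at least $|A^\circ|\ge\delta|\Theta|/2>|\Theta|/M$, which contradicts the definition of $A$. Since $M\le v^{C_{\varepsilon,\delta}}$, the theorem follows. $\square$

### B.5 Proof of Theorem 3

The plan is to use an optimal decoy to describe $P_\theta$ approximately with few nats.

**Step 1: an approximately invariant kernel.** Proposition 2 provides variables $(\theta,Q,x_{1:n},\theta')$ with the following properties. The data are i.i.d. from $Q$ given $(\theta,Q)$, and $\mathrm{TV}(Q,P_\theta)\le\varepsilon$. The variable $\theta'$ is drawn from the decoy's conditional law given the data. For a uniform index $J$, we have $[\theta,x_J]=[\theta',x_J]$.

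Let $\nu$ be the common law of $\theta$ and $\theta'$. By the chain rule,

$$G=\mathbb D_{\rm KL}[\nu\,\|\,p]+I(\theta';\theta,Q)+I(\theta';x_{1:n}\mid\theta,Q).\tag{6}$$

Conditional independence of the data gives $\sum_iI(\theta';x_i\mid\theta,Q)\le G$. Also, $G\le R(\varepsilon)\le\log|\Theta|\le n\varepsilon^2$. By Pinsker's inequality, replacing $x_J$ with a fresh draw from $Q$ changes $[\theta',x_J]$ by at most $\varepsilon$ in total variation. Replacing $Q$ with $P_\theta$ changes each of the two joint laws by at most $\varepsilon$. Hence a fresh $X\sim P_\theta$ satisfies

$$\mathrm{TV}([\theta',X],[\theta,X])\le3\varepsilon.$$

Let $\theta_0,\theta_1,\theta_2$ be a stationary Markov chain whose consecutive states have law $[\theta',\theta]$, and let $X_i\sim P_{\theta_i}$. Then $[\theta_1,X_2]=[\theta_0,X_1]$ is within $3\varepsilon$ of $[\theta_1,X_1]$. Applying the backward kernel to the first coordinate shows that $[\theta_0,X_2]$ is within $3\varepsilon$ of $[\theta_0,X_1]$. So both $Y=X_1$ and $Y=X_2$ satisfy

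$$\mathrm{TV}([\theta_0,Y],[\theta_1,Y])\le3\varepsilon,\qquad\mathrm{TV}([\theta_0,Y],[\theta_0,X_0])\le6\varepsilon.\tag{7}$$

We have $I(\theta_1;X_1)\le\Lambda$ and $I(\theta_1;X_2)\le G$. Choose $Y$ so that $I:=I(\theta_1;Y)\le\min(G,\Lambda)$.

**Step 2: a likelihood ratio bound.** Let $W_\tau$ and $\bar W_\tau$ be the laws of $Y$ given $\theta_1=\tau$ and given $\theta_0=\tau$. Let $w$ be the law of $Y$. Define

$$i_1=\log\frac{W_{\theta_1}(Y)}{w(Y)},\qquad i_0=\log\frac{\bar W_{\theta_0}(Y)}{w(Y)},\qquad i_*=\log\frac{W_{\theta_0}(Y)}{w(Y)}.$$

Each of the variables $-i_1$, $-i_0$, $i_0-i_1$ and $i_*-i_0$ has an exponential with mean at most one. The positive part of each therefore has mean at most one.

Set $\zeta=1/100$ and $\Gamma=(I+1)/\zeta$. Since $\mathbb E(i_1)_+\le I+1$, we have $\mathbb P(i_1>\Gamma)\le\zeta$. Let $\chi$ clip its argument to $[0,\Gamma]$. By (7), $\mathbb E\chi(i_1)\le\mathbb E\chi(i_*)+3\varepsilon\Gamma$. It follows that

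$$\mathbb E\big(\chi(i_1)-\chi(i_0)\big)_+\le3\varepsilon\Gamma+\mathbb E(i_*-i_0)_++\mathbb E(i_0-i_1)_+\le3\varepsilon\Gamma+2.$$

On the event $\{i_1\le\Gamma\}$, we have $i_1-i_0\le(\chi(i_1)-\chi(i_0))_++(-i_0)_+$. With $B=\exp\{3(\varepsilon\Gamma+1)/\zeta\}$, Markov's inequality gives

$$\mathbb P\big(W_{\theta_1}(Y)>B\,\bar W_{\theta_0}(Y)\big)\le2\zeta.\tag{8}$$

**Step 3: soft covering.** Given $\theta_0$, draw $M=\lceil B/(4\zeta^2)\rceil$ independent copies $\theta_1^{(l)}$ of $\theta_1$. Let

$$\hat Q=\frac1M\sum_{l=1}^MW_{\theta_1^{(l)}},$$

whose conditional mean is $\bar W_{\theta_0}$.

Split each summand according to whether its value at $y$ is at most $B\bar W_{\theta_0}(y)$. The average of the bounded parts has conditional standard deviation at most $\sqrt{B/M}\,\bar W_{\theta_0}(y)$ at $y$. The average of the remaining parts has expected mass at most $2\zeta$, by (8). Together with (7), this gives

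$$\mathbb E\,\mathrm{TV}(\hat Q,P_{\theta_0})\le\tfrac12\sqrt{B/M}+2\zeta+6\varepsilon\le0.06.$$

The event $\{\mathrm{TV}(\hat Q,P_{\theta_0})\le1/8\}$ thus has probability at least $1/2$. If $\theta_0$ were drawn from $p$ independently of $\hat Q$, it would have probability at most $e^{-R(1/8)}$. Data processing, conditional independence of the copies, and (6) yield

$$\tfrac12R(1/8)-\log2\le\mathbb D_{\rm KL}[\nu\,\|\,p]+I(\theta_0;\hat Q)\le\mathbb D_{\rm KL}[\nu\,\|\,p]+M\,I(\theta_0;\theta_1)\le MG.$$

Since $M\le Ce^{C\varepsilon I}$, the theorem follows. $\square$

### B.6 Proof of Corollary 1

We use $G^k_n\ge G^1_n$ and $R(1/8)\ge V_n(1/8)$ throughout.

For part 1, Theorem 1 gives the upper bound. Theorem 3 gives $v\le2+CGe^{C\varepsilon G}$, and hence $G\ge c\log v$ for large $v$.

For part 2, Theorem 1 forces $Ck^8\varepsilon^{-6}\log v\ge v/2$ unless $k>\varepsilon v$. Conversely, apply Proposition 1 with $\gamma=1/25$ and $K=v$. This gives a positive rule $\psi_0$ on $n_0=O(v\log^2v)$ observations with gain at least $v-O(1)$. Let $f_\theta$ be the average of $\log(\psi_0(\theta\mid\cdot)/p(\theta))$ over all ordered subsamples of size $n_0$. This is a U-statistic, so it defines a posterior of order $n_0$. By Jensen's inequality, $\sum_\theta p(\theta)e^{f_\theta}\le1$. Since the data are exchangeable given $\theta$, this posterior gains at least as much as $\psi_0$.

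For part 3, Theorem 3 gives $G\ge c\,(R(1/8)-2)\,e^{-C\varepsilon\Lambda_0}$, which is the lower bound. For the upper bound, apply Theorem 1 with $\log v=c'\varepsilon\Lambda_0$, where the absolute constant $c'$ is small enough that $\Lambda\le\Lambda_0$. When $\varepsilon\Lambda_0\ge C\log(k/\varepsilon)$, we have $v\ge k/\varepsilon$, and the ratio is at most $Ck^8\varepsilon^{-6}(\log v)/v\le v^{-1/2}$. $\square$
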